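# On the number of line minimizations needed by cubic regularization methods with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(\epsilon^{-3/2})$ evaluation bound of Cartis, Gould, and Toint (2015) for constrained optimization assumes that every cubic model can be minimized, to a prescribed relative accuracy, by a bounded number of line minimizations. We determine how many are needed. If the model's data are bounded and its initial criticality measure is at least $\epsilon$, a monotone path of $O(\epsilon^{-4/3})$ line segments always exists, for every closed convex set in every dimension. This order is optimal up to logarithmic factors, even for a box in dimension $O(\log^2\epsilon)$ and whatever the search directions. For a quadratic on a compact convex set, with criticality measured by the Frank–Wolfe gap, the corresponding exponent is $1$. We also show that the assumption fails on a fixed two-dimensional problem, and that without it the algorithm may need $\epsilon^{-2}$ evaluations, even if all models are minimized globally.

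**Key words.** evaluation complexity, cubic regularization, convex constraints, descent paths, nonconvex quadratic programming

**AMS subject classifications.** 90C60, 90C26, 90C20, 90C30, 65K05

## 1. Introduction.

Nesterov and Polyak (2006) showed that cubic regularization finds an $\epsilon$-critical point of a smooth unconstrained problem in $O(\epsilon^{-3/2})$ evaluations. Cartis, Gould, and Toint (2012) extended this bound to convex constraints with their COCARC-S algorithm. Cartis, Gould, and Toint (2015) then built their analysis of constrained least-squares and of general nonlinear optimization on that algorithm.

These extensions rest on an unusual hypothesis, called AS4 in the 2015 paper: the step must be obtainable by a bounded number of successive line minimizations of the cubic model. Without constraints this is harmless, since the model decreases along the segment leading to its global minimizer. With constraints, the path may have to go around obstacles. Later methods avoid the hypothesis by changing the test that accepts a step (Birgin et al. (2017); Cartis, Gould, and Toint (2020)). To our knowledge, it has not been asked how many line minimizations are really needed, or whether COCARC-S keeps its complexity when their number is unrestricted.

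The general estimate available is that of first-order methods, which reach accuracy $\epsilon$ in $O(\epsilon^{-2})$ line searches (see Lacoste-Julien (2016)). For quadratic programs on polytopes, Ye (1998) obtained a nearly linear dependence on $1/\epsilon$, with dimension-dependent factors and a different criticality measure. On the negative side, computing a KKT point of a box-constrained quadratic is CLS-complete (Fearnley et al. (2023)), and meeting the COCARC-S stopping rule is CLS-hard (arXiv:2612.28880). Hamaguchi, Marumo, and Takeda (2026) prove that deterministic algorithms need $\Omega(\epsilon^{-2})$ projections for another criticality measure. These negative results concern the difficulty of finding a point. They do not exclude a short path to it, which is all that AS4 requires.

Closest to our question is the work of Jarre (2013), who showed that descent paths for Nesterov's Chebyshev–Rosenbrock function, an unconstrained quartic, have exponentially many segments. Exponential bounds for all pivot rules are also known for binary local search (Papp (2007)) and for the active-set method. The latter hold for polynomials of high degree on the cube (Disser and Mosis (2025)) and for quadratics on a specially built polytope (Bach et al. (2025)).

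This paper establishes the following results. A line minimization here means a feasible segment along which the function does not increase.

- For cubic models with bounded data and initial criticality at least $\epsilon$, $O(\epsilon^{-4/3})$ line minimizations suffice to meet the COCARC-S stopping rule (Theorem 2.4). Up to logarithms, as many are necessary on a box in dimension $O(\log^2\epsilon)$ (Theorem 3.6).
- For a quadratic $q$ on a compact convex set, $\lceil (q(x_0)-\min q)/\epsilon\rceil$ line minimizations reach a Frank–Wolfe gap of $\epsilon$, whatever the curvature, diameter, and dimension (Theorem 2.2). This is also optimal up to logarithms (Corollary 3.4).
- AS4 fails on a fixed planar problem (Theorem 4.1), and it cannot simply be deleted (Theorem 4.2). One line minimization per iteration does give $O(\epsilon^{-3/2})$ evaluations if the stopping rule is replaced (Theorem 4.3).

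Our upper bounds are existence results. Each segment is defined by a nonconvex problem that involves no further evaluation of the objective.

The upper bounds are proved in section 2 and the lower bounds in section 3. Section 4 draws the consequences for evaluation complexity, and section 5 lists what remains open.

## 2. Upper bounds on the number of line minimizations.

### 2.1. A review of the COCARC-S algorithm and its descent paths.

Let $\mathcal F\subseteq\mathbb R^n$ be closed and convex. All norms are Euclidean. For a smooth function $h$ and $x\in\mathcal F$, define

$$\chi_h(x)=\max_{v\in\mathcal F,\ \|v-x\|\le1}\langle\nabla h(x),x-v\rangle,\qquad G_h(x)=\max_{v\in\mathcal F}\langle\nabla h(x),x-v\rangle. \tag{2.1}$$

The Frank–Wolfe gap $G_h$ is used only for compact $\mathcal F$. It equals $\chi_h$ when the diameter of $\mathcal F$ is at most one.

COCARC-S minimizes $f$ over $\mathcal F$ and terminates when $\chi_f(x_k)\le\epsilon$. Otherwise it builds a cubic model. After translating $x_k$ to the origin and dropping the index $k$, this model is

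$$m(s)=\langle g,s\rangle+\tfrac12\langle s,Bs\rangle+\tfrac13\sigma\|s\|^3,\qquad s\in\mathcal F,\quad 0\in\mathcal F, \tag{2.2}$$

where $g=\nabla f(x_k)$ and $B$ is a symmetric approximation of $\nabla^2f(x_k)$. The step must satisfy $m(s)<0$ and the stopping rule

$$\chi_m(s)\le\min(\kappa,\|s\|)\,\chi_m(0), \tag{2.3}$$

for a fixed $\kappa\in(0,1)$.

The iteration is *successful* if $f(x_k)-f(x_k+s)\ge-\eta\, m(s)$, for a fixed $\eta\in(0,1)$. The step is then accepted, and we take $\sigma$ to be kept or decreased, but not below some $\sigma_{\min}>0$. Otherwise the step is rejected and $\sigma$ is multiplied by a factor in $[\gamma_1,\gamma_2]$, where $\gamma_1>1$.

For a segment $[x,x+d]\subseteq\mathcal F$, we write throughout $\phi(t)=h(x+td)$. A polygonal path in $\mathcal F$ is a *descent path* for $h$ if $\phi$ is nonincreasing on $[0,1]$ for each of its pieces. Because a line search may also jump over a bump, we call the path a *weak descent path* if each piece merely satisfies

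$$\phi(1)\le\phi(0),\qquad\phi'(0)\le0,\qquad\phi'(1)\le0 .$$

Every descent path is a weak descent path, and the two notions agree for quadratics. Let $\ell_k$ be the number of pieces in the path leading to the $k$th step. The hypothesis under study is the following.

**AS4** The numbers $\ell_k$ have an upper bound that depends neither on $k$ nor on $\epsilon$.

### 2.2. A single line minimization, and the quadratic case.

Let $x\in\mathcal F$, and let $\mathcal K\subseteq\mathcal F-x$ be a compact convex set containing $0$. Its gauge

$$\theta(d)=\min\{t\ge0\mid d\in t\mathcal K\}$$

is convex, positively homogeneous, and lower semicontinuous on $\mathcal K$. It takes values in $[0,1]$ there and vanishes only at $0$. We choose a segment by penalizing this gauge.

**Lemma 2.1.** *Let $h$ be twice continuously differentiable, $\tau>0$, and $\Delta\in(0,\infty]$. There is $d\in\mathcal K$ with $\|d\|\le\Delta$ such that $\phi$ is nonincreasing on $[0,1]$, $\phi(0)-\phi(1)\ge\tau\theta(d)$, and at least one of the following holds:*

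(a) *$\langle\nabla h(x+d),d-v\rangle\le\tau$ for all $v\in\mathcal K$;*

(b) *$\theta(d)=1$;*

(c) *$\|d\|=\Delta$;*

(d) *$d\ne0$, $\phi'(1)=-\tau\theta(d)$, $\phi''(1)\ge0$, and $\phi'(t_0)=0$ for some $t_0\in[0,1)$.*

*Proof.* The set

$$\mathcal V=\{d\in\mathcal K\mid\|d\|\le\Delta,\ \langle\nabla h(x+td),d\rangle\le0\text{ for all }t\in[0,1]\}$$

is compact and contains $0$. Let $d$ minimize $h(x+d)+\tau\theta(d)$ on $\mathcal V$. Comparison with $0$ gives the stated decrease.

If $d=0$, then (a) holds. Indeed, if $\langle\nabla h(x),v\rangle<-\tau$ for some $v\in\mathcal K$, then $tv$ belongs to $\mathcal V$ and has a smaller value for small $t>0$.

Now suppose that $d\neq0$ and that (b) and (c) fail. Since $td\in\mathcal V$ for $t\in[0,1]$, we have $\phi'(1)\le-\tau\theta(d)<0$. Hence $td\in\mathcal V$ also for $t$ slightly larger than $1$, and $t=1$ is a local minimizer of $\phi(t)+t\tau\theta(d)$. Thus $\phi'(1)=-\tau\theta(d)$ and $\phi''(1)\ge0$.

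If $\phi'$ vanishes somewhere in $[0,1)$, we obtain (d). Otherwise $\phi'<0$ on $[0,1]$. By uniform continuity, $d+t(v-d)\in\mathcal V$ for each $v\in\mathcal K$ and all small $t>0$. The optimality of $d$ and the convexity of $\theta$ then give

$$\langle\nabla h(x+d),v-d\rangle+\tau(\theta(v)-\theta(d))\ge0,$$

which implies (a). □

**Theorem 2.2.** *Let $q$ be any quadratic, $\mathcal F$ be compact and convex, $x_0\in\mathcal F$, and $\epsilon>0$. There is a descent path from $x_0$ to a point where $G_q\le\epsilon$ with at most*

$$\left\lceil\frac{q(x_0)-\min_{\mathcal F}q}{\epsilon}\right\rceil$$

*pieces.*

*Proof.* Apply Lemma 2.1 repeatedly, with $\mathcal K=\mathcal F-x$, $\tau=\epsilon$, and $\Delta=\infty$. Case (d) cannot occur, because $\phi''$ is constant and would give $\phi'(t_0)\le\phi'(1)<0$. Each piece therefore ends at a point where $G_q\le\epsilon$ or decreases $q$ by at least $\epsilon$. After the stated number of such decreases we are at a global minimizer, where $G_q=0$. □

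### 2.3. The cubic model.

Take $h=m$, and write $a=\|d\|$ and $\rho(t)=\|x+td\|$. Wherever $\rho>0$, we have $|\rho'|\le a$ and $\rho\rho''=a^2-\rho'^2$. Differentiating $\frac13\sigma\rho^3$ gives

$$\phi'''=\sigma\rho'(3a^2-\rho'^2),\qquad\phi''''=\frac{3\sigma(a^2-\rho'^2)^2}{\rho}. \tag{2.4}$$

Case (d) can now occur, and it may yield very little decrease. We show that such a step moves away from the origin, while a step towards the origin yields extra decrease. A potential function can therefore account for both.

**Lemma 2.3.** *Suppose that $0<\Delta\le r\le1$, $x\in\mathcal F$, $\|x\|\ge2r$, and*

$$6\sigma\Delta^3\le\tau r. \tag{2.5}$$

*Define $P(s)=m(s)-\frac1{54}\sigma\Delta^2\|s\|$. Then $m$ is nonincreasing along a feasible segment $[x,x+d]$ with $\|d\|\le\Delta$ such that*

$$\chi_m(x+d)\le\tau\qquad\text{or}\qquad P(x)-P(x+d)\ge\frac{\tau\Delta}{324}.$$

*Proof.* Apply Lemma 2.1 with $\mathcal K=\{v\in\mathcal F-x\mid\|v\|\le2\}$, so that $\theta(d)\ge a/2$. As $a\le1$, case (a) gives $\chi_m(x+d)\le\tau$.

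For the other cases, put $A=\phi(0)-\phi(1)$ and $\omega=\rho(1)-\rho(0)$. The decrease in $P$ is $A+\frac1{54}\sigma\Delta^2\omega$. On $[0,1]$ we have $\rho\ge r$ and $0\le\rho''\le\Delta^2/r$, whence

$$|\rho'(t)-\omega|\le\Delta^2/r. \tag{2.6}$$

In case (b), $A\ge\tau$ and $\sigma\Delta^2|\omega|\le\sigma\Delta^3\le\tau/6$. Thus $P$ decreases by at least $\tau/2\ge\tau\Delta/2$.

In case (c), $A\ge\tau\Delta/2$. If $\omega\ge-2\Delta^2/r$, then (2.5) gives $\sigma\Delta^2\omega\ge-\tau\Delta/3$, and $P$ decreases by at least $\tau\Delta/4$. Otherwise (2.6) gives $\rho'\le\omega/2<0$, so that $\phi'''\le\sigma\Delta^2\omega$ by (2.4). Monotonicity and the mean value formula for third differences yield

$$-A\le\phi(1)-3\phi(\tfrac23)+3\phi(\tfrac13)-\phi(0)\le\tfrac1{27}\sigma\Delta^2\omega .$$

Hence $P$ decreases by at least $A/2\ge\tau\Delta/4$.

In case (d), suppose first that $t_0>0$. Then $t_0$ is an interior maximizer of $\phi'$, so $\phi''(t_0)=0$. The divided difference of $\phi'$ at the nodes $t_0,t_0,1,1$ is

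$$\frac{\phi''(1)}{(1-t_0)^2}+\frac{2\tau\theta(d)}{(1-t_0)^3}\ge\tau a .$$

It also equals $\phi''''/6$ at some point, which is at most $\sigma a^4/(2r)\le\tau a/12$ by (2.4) and (2.5). This contradiction shows that $t_0=0$.

Taylor's theorem now gives $0=\phi'(1)-\phi''(1)+\frac12\phi'''(t_*)$ for some $t_*\in(0,1)$. Hence $\phi'''(t_*)\ge\tau a$, and (2.4) implies $\rho'(t_*)\ge\tau/(3\sigma\Delta)$. By (2.5) and (2.6), $\omega\ge\tau/(6\sigma\Delta)$. Since $A\ge0$, $P$ decreases by at least $\tau\Delta/324$. □

The tolerance in (2.3) shrinks with $\|s\|$, so we apply this lemma on a sequence of scales.

**Theorem 2.4.** *Let $\beta\ge1$ and $\epsilon\in(0,1)$. Suppose that $\mathcal F$ is closed and convex and that the model (2.2) satisfies*

$$\|g\|\le\beta,\qquad\|B\|\le\beta,\qquad\beta^{-1}\le\sigma\le\beta,\qquad\chi_m(0)\ge\epsilon .$$

*Then there is a descent path from $0$ to a point satisfying (2.3) with at most $C\epsilon^{-4/3}$ pieces, where $C$ depends only on $\beta$ and $\kappa$.*

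*Proof.* If $m(s)\le0$, then $\|s\|\le R:=3\beta^2$. Write $m(s)=\langle g,s\rangle+e(s)$ and $L=\beta(1+R)$. For $\|s\|\le R$,

$$\|\nabla e(s)\|\le L\|s\|,\qquad|e(s)|\le\tfrac12L\|s\|^2 .$$

The first piece leads to the projection $s_1$ of $-g/(2L)$ onto $\mathcal F$. We have $\|s_1\|\le1$ and

$$\langle g+2Ls_1,v-s_1\rangle\ge0\qquad\text{for all }v\in\mathcal F. \tag{2.7}$$

Taking $v=0$ gives $\langle g,s_1\rangle\le-2L\|s_1\|^2$, so $m$ decreases along $[0,s_1]$. Taking $\|v\|\le1$ gives $-\langle g,v\rangle\le(\beta+2L)\|s_1\|$, so $\|s_1\|\ge\epsilon/(3L)$.

For feasible $s$ with $m(s)\le m(s_1)$, (2.7) also gives

$$m(s_1)-m(s)\le2L\langle s_1,s-s_1\rangle+\tfrac12L(\|s_1\|^2+\|s\|^2)\le\tfrac32L\|s\|^2-\tfrac12L\|s_1\|^2 .$$

Consequently

$$W(s):=\|s_1\|^2+\tfrac2L\,(m(s_1)-m(s))\le3\|s\|^2. \tag{2.8}$$

Say that $x$ is in stage $j\ge0$ if $4^j\|s_1\|^2\le W(x)<4^{j+1}\|s_1\|^2$. The stage never decreases along a descent path from $s_1$. In stage $j$, we take the next piece from Lemma 2.3 with

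$$r_j=\frac{2^j\|s_1\|}{2R},\qquad\tau_j=\kappa r_j\epsilon,\qquad\Delta_j=\left(\frac{\kappa\epsilon r_j^2}{6LR}\right)^{1/3}.$$

By (2.8) and the bound on $\|s_1\|$,

$$\frac{\epsilon}{6LR}\le r_j\le1,\qquad\|x\|\ge2r_j .$$

It follows that $\Delta_j\le r_j$, and (2.5) holds because $\sigma\le LR$. If the piece ends with $\chi_m(x+d)\le\tau_j$, then (2.3) holds, since $\|x+d\|\ge r_j$, and we stop.

Within stage $j$, $m$ varies by at most $8LR^2r_j^2$, so $P$ varies by $O(r_j^2+\Delta_j^2)$. The number of pieces starting in this stage is therefore at most

$$1+O\!\left(\frac{r_j^2+\Delta_j^2}{\tau_j\Delta_j}\right)=1+O\!\left(r_j^{1/3}\epsilon^{-4/3}+r_j^{-1/3}\epsilon^{-2/3}\right).$$

The $r_j$ form a geometric sequence in $[\epsilon/(6LR),1]$. Summing over the stages gives $O(1+|\log\epsilon|+\epsilon^{-4/3}+\epsilon^{-1})$, as required. □

## 3. Lower bounds for problems with simple bounds.

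### 3.1. A long valley for a quadratic on a cube.

We construct a valley of length about $2^N$ in which the Frank–Wolfe gap stays above $2^{-N}$, up to powers of $N$. Throughout this section $N$ is a sufficiently large integer, and constants hidden in $O(\cdot)$ are absolute.

The valley is obtained by composing folding maps. This idea comes from Nesterov's Chebyshev–Rosenbrock functions (see Gürbüzbalaban and Overton (2012) and Jarre (2013)). A quadratic can express a fold through a complementarity product of two nonnegative variables. However, the gap near such a corner can be as small as the square of the valley's slope, which would spoil the exponent. We therefore spread each corner over many variables.

Let $p=2N$. A *block* is a vector $w=(w_0,\dots,w_p)\ge0$, with mass $|w|=\sum_jw_j$. Define

$$u_-(w)=\sum_j2^{-j}w_j,\qquad u_+(w)=\sum_j2^{j-p}w_j,\qquad\pi(w)=u_-(w)\,u_+(w).$$

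Note that $\pi(w)\ge w_0w_p$.

**Lemma 3.1.** *Let $0<|w|\le2$, and let $b\in\mathbb R^{p+1}$ satisfy $b_{j+1}-b_j\ge\delta>0$ for all $j$. There is a block $w'$ with $|w'|=|w|$ and*

$$\langle\nabla\pi(w)-b,\,w-w'\rangle\ge\tfrac13\delta\,(|w|-w_p)-11\cdot2^{-p}. \tag{3.1}$$

*If instead $b_j-b_{j+1}\ge\delta$ for all $j$, the same holds with $w_0$ in place of $w_p$.*

*Proof.* Write $u_\pm$ and $u'_\pm$ for the values at $w$ and $w'$. The left-hand side of (3.1) is

$$u_+(u_--u'_-)+u_-(u_+-u'_+)+\langle b,w'-w\rangle. \tag{3.2}$$

We average two choices of $w'$.

For the first, move the mass at each $j$ to $\min(j+1,p)$. Then $u'_-\le u_-$ and $u'_+\le2u_+$, so (3.2) is at least $\delta(|w|-w_p)-\pi(w)$.

For the second, let $J$ be the largest integer with $|w|2^{J-p}\le u_+/2$. We have $J<p$, since $u_+\le|w|$. Move the mass at each $j$ to $\max(j,J)$. Then $\langle b,w'-w\rangle\ge0$ and $u'_+\le\frac32u_+$. The maximality of $J$ gives

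$$u_+u'_-\le u_+|w|2^{-J}\le4|w|^22^{-p}.$$

Hence (3.2) is at least $\frac12\pi(w)-16\cdot2^{-p}$.

Weighting the two choices by $\frac13$ and $\frac23$ proves (3.1). The last statement follows by replacing $j$ with $p-j$. □

We now chain $M=2N+1$ blocks. Let

$$z=(z^1,\dots,z^M)\in\mathcal Z=[0,2]^{M^2},$$

and let $D=2M\le5N$ be the diameter of $\mathcal Z$. Define the nodes

$$a_0=-2,\qquad a_j=jN^{-3}\quad(0<j<p),\qquad a_p=2,$$

and the maps

$$T_i(\xi)=\begin{cases}1-|\xi|&\text{for odd }i,\\[2pt] (1+\frac1N)\,(2\max(\xi,0)-1)&\text{for even }i.\end{cases}$$

The Lipschitz constant $L_i$ of $T_i$ is $1$ for odd $i$ and $2+2/N$ for even $i$. The *input* and *output* of block $i$ are the linear forms

$$\xi_i=\sum_ja_jz^i_j,\qquad\zeta_i=\sum_jT_i(a_j)z^i_j .$$

Our quadratic is $Q=Q_0-N^{-6}\xi_1$, where

$$Q_0(z)=\sum_{i=1}^M\left[\pi(z^i)+(|z^i|-1)^2\right]+\tfrac12\sum_{i=1}^{M-1}(\zeta_i-\xi_{i+1})^2 .$$

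On $\mathcal Z$ we have $Q_0\ge0$ and $|Q-Q_0|\le5N^{-6}$. The valley is

$$\Omega=\{z\in\mathcal Z\mid Q_0(z)\le N^{-4}\}.$$

**Lemma 3.2.** *The following statements hold.*

(i) *Every continuous curve in $\Omega$ from $\{\xi_1\le-1\}$ to $\{\xi_1\ge1\}$ has length at least $\frac23\,2^N$.*

(ii) *If $z\in\Omega$ and $\xi_1\le1$, then $G_Q(z)\ge N^{-11}2^{-N}$.*

(iii) *There is $\bar z\in\mathcal Z$ with $\xi_1=-1$ and $Q(\bar z)\le2N^{-6}$.*

*Proof.* On $\Omega$, each block satisfies $\big||z^i|-1\big|\le N^{-2}$ and $\min(z^i_0,z^i_p)\le N^{-2}$. The intermediate nodes are $O(N^{-2})$, and $T_i-T_i(0)$ is positively homogeneous. Therefore

$$\xi_i=2(z^i_p-z^i_0)+O(N^{-2}),\qquad\zeta_i=T_i(\xi_i)+O(N^{-2}). \tag{3.3}$$

We also have $\xi_{i+1}=\zeta_i+O(N^{-2})$. For odd $i<M$ it follows that

$$\xi_{i+2}=(1+\tfrac1N)\big(2\max(1-|\xi_i|,0)-1\big)+O(N^{-2}). \tag{3.4}$$

(i) By (3.4), for odd $i<M$, $|\xi_i|\ge1$ implies $\xi_{i+2}\le-1$, while $\xi_i=0$ implies $\xi_{i+2}\ge1$. Call a parameter interval a *sweep* of $\xi_i$ if $\xi_i\le-1$ at one end and $\xi_i\ge1$ at the other. Splitting a sweep of $\xi_i$ at a zero of $\xi_i$ gives two sweeps of $\xi_{i+2}$.

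The curve thus contains $2^N$ nonoverlapping sweeps of $\xi_M$. Since $\|(a_0,\dots,a_p)\|\le3$, each has length at least $2/3$.

(ii) We have $|\xi_i|\le2|z^i|\le2+2N^{-2}$ for every $i$. Hence (3.3) for even indices and (3.4) for odd indices give $|\xi_i|\le1+2/N$ for all $i\ge2$. The first relation in (3.3), with $\min(z^i_0,z^i_p)\le N^{-2}$, then implies

$$|z^i|-z^i_p\ge\tfrac13\quad(i\ge1),\qquad|z^i|-z^i_0\ge\tfrac13\quad(i\ge2). \tag{3.5}$$

For $i=1$ we have used the hypothesis $\xi_1\le1$.

Set $\mu_1=N^{-6}$, $\mu_{i+1}=\zeta_i-\xi_{i+1}$ for $1\le i<M$, and $\mu_{M+1}=0$. The gradient of $Q$ with respect to block $i$ is

$$\nabla\pi(z^i)+2(|z^i|-1)\mathbf 1-b^i,\qquad\text{where}\quad b^i_j=\mu_ia_j-\mu_{i+1}T_i(a_j).$$

Let $i$ be the first index for which $L_i|\mu_{i+1}|\le(1-1/N)|\mu_i|$. It exists because $\mu_{M+1}=0$. The inequality fails for all earlier indices, so

$$|\mu_i|\ge N^{-6}(1-\tfrac1N)^{2N}(2+\tfrac2N)^{-N}\ge\tfrac1{30}N^{-6}2^{-N}.$$

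Consecutive nodes differ by at least $N^{-3}$. Therefore $b^i_j$ is monotone in $j$, with increments of magnitude at least $N^{-4}|\mu_i|$. It is increasing if $i=1$.

Replace $z^i$ by the block given by Lemma 3.1. The new point is in $\mathcal Z$, and the term in $\mathbf 1$ contributes nothing because the mass is unchanged. By (3.5),

$$G_Q(z)\ge\tfrac1{270}N^{-10}2^{-N}-11\cdot4^{-N}\ge N^{-11}2^{-N}.$$

(iii) Every input in $[-2,2]$ is attained by a block of mass one supported on $\{0,N\}$ or on $\{N,p\}$. Such a block has $\pi\le2^{-N}$ and satisfies (3.3). Choose these blocks successively, with $\xi_1=-1$ and $\xi_{i+1}=\zeta_i$.

This is always possible. An odd block has its output in $[-1,1]$, and the following even block then has its output in $[-2,2]$ by (3.3). The resulting point has $Q\le M2^{-N}+N^{-6}\le2N^{-6}$. □

The rule (2.3) is relative, so we need a starting point whose gap is already small. Theorem 2.2 provides one.

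**Lemma 3.3.** *There is $z^*\in\mathcal Z$ such that*

$$G_Q(z^*)\le2^{-N},\qquad Q(z^*)-\min_{\mathcal Z}Q\le7N^{-6},$$

*with the following property. If a continuous curve in $\mathcal Z$ starts at $z^*$, satisfies $Q\le Q(z^*)+N^{-5}$ throughout, and ends at a point where $G_Q<N^{-11}2^{-N}$, then its length is at least $2^{N-1}$.*

*Proof.* We have $Q(\bar z)-\min Q\le7N^{-6}$. By Theorem 2.2, a descent path with at most $7N^{-6}2^N+1$ pieces leads from $\bar z$ to a point $z^*$ with $G_Q(z^*)\le2^{-N}$. Each piece has length at most $5N$, so the total length is at most $\frac162^N$.

On this path, and on any curve as in the statement, $Q_0\le7N^{-6}+N^{-5}\le N^{-4}$. Their concatenation thus lies in $\Omega$, and it ends with $\xi_1>1$ by Lemma 3.2(ii). Lemma 3.2(i) completes the proof. □

**Corollary 3.4.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\epsilon$, there are a quadratic $q$ on a cube of dimension $O(\log^2\epsilon)$ and a point $x_0$ with $q(x_0)-\min q\le1$, such that every descent path from $x_0$ to a point where $G_q\le\epsilon$ has at least $c\,\epsilon^{-1}|\log\epsilon|^{-12}$ pieces.*

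*Proof.* Take $q=Q$ and $x_0=z^*$, with $N$ the largest integer such that $N^{-11}2^{-N}>\epsilon$. By Lemma 3.3, at least $2^{N-1}/(5N)$ pieces are needed. □

In particular, on a cube in $\mathbb R^n$, any method that follows a descent path may need $2^{\Omega(\sqrt n)}$ segments to reach a KKT point of a quadratic. This grows more slowly than the bound of Bach et al. (2025), but it holds for simple bounds and for arbitrary search directions.

### 3.2. Application to the cubic model.

The exponent rises from $1$ to $4/3$ because a cubic model cannot be nearly constant along a long segment.

**Lemma 3.5.** *There is an absolute constant $c>0$ with the following property. If a model (2.2) is nonincreasing along a segment of length $a$ contained in $\{\|s\|\le R\}$, then it decreases along that segment by at least $c\,\sigma a^4/R$.*

*Proof.* The function $\rho$ is convex. Hence $[0,1]$ splits into at most three intervals, on which respectively $\rho'\le-a/2$, $|\rho'|<a/2$, and $\rho'\ge a/2$. One of them has length at least $1/3$, and $\phi$ is smooth in its interior. By (2.4), throughout that interior either

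$$|\phi'''|\ge\sigma a^3\ge\frac{\sigma a^4}{2R}\qquad\text{or}\qquad\phi''''\ge\frac{\sigma a^4}{R}.$$

Take there a finite difference of the corresponding order $j\in\{3,4\}$ with spacing $1/13$. It equals $13^{-j}\phi^{(j)}$ at some point, and its modulus is at most $8(\phi(0)-\phi(1))$. □

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\epsilon$, there are a box $\mathcal F\ni0$ of dimension $O(\log^2\epsilon)$ and diameter at most one, and a model (2.2) with*

$$\|g\|\le1,\qquad\|B\|\le1,\qquad\sigma=1,\qquad\chi_m(0)\ge\epsilon,$$

*such that, whatever the value of $\kappa$,*

(i) *every descent path from $0$ to a point satisfying (2.3) has at least $c\,(\epsilon\,|\log\epsilon|^{50})^{-4/3}$ pieces;*

(ii) *every weak descent path from $0$ to such a point has at least $c\,(\epsilon\,|\log\epsilon|^{50})^{-1}$ pieces.*

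*Proof.* We add one variable $y$, whose role is to cancel the effect of the regularization on $Q$. Write

$$s=(z-z^*,y)\in\hat{\mathcal F}=(\mathcal Z-z^*)\times[0,4D].$$

This box has diameter at most $5D$. With $\nu=N^{-13}2^{-N}$, set

$$\hat m(s)=Q(z)-Q(z^*)+\psi(s),\qquad\psi(s)=N^{-9}\left(\tfrac13\|s\|^3-D\|s\|^2\right)-\nu y .$$

This is a model of the form (2.2) with weight $N^{-9}$. Moreover,

$$\nabla\psi(s)=\lambda s-(0,\nu),\qquad\lambda=N^{-9}(\|s\|-2D),$$

so that

$$\omega:=5D\max_{\hat{\mathcal F}}\|\nabla\psi\|=O(N^{-6}).$$

At the origin, $G_{\hat m}(0)=G_Q(z^*)+4D\nu\in[\nu,2^{1-N}]$.

We first show that

$$G_{\hat m}(s)\le\nu\quad\Longrightarrow\quad G_Q(z)<N^{-11}2^{-N}. \tag{3.6}$$

If $\lambda\le0$, then $y\le2D$, and moving $y$ to $4D$ shows that $G_{\hat m}(s)\ge2D\nu>\nu$. Hence $\lambda>0$, which implies $y^2>3D^2$. Now move $y$ to $0$ and $z$ to a point attaining $G_Q(z)$. This gives

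$$G_{\hat m}(s)\ge G_Q(z)-\lambda D^2+\lambda y^2-\nu y\ge G_Q(z)-4D\nu,$$

and (3.6) follows.

Next we rescale. With $\alpha=N^{-15}$, let

$$\mathcal F=\alpha\hat{\mathcal F},\qquad m(\alpha s)=\alpha^3N^9\,\hat m(s).$$

The weight of $m$ is $1$. The Hessian of $Q$ is block tridiagonal with blocks of norm $O(N)$, and $\|\nabla Q(z^*)\|=O(N^2)$. Thus $\|B\|=O(\alpha N^{10})\le1$ and $\|g\|=O(\alpha^2N^{11})\le1$.

The diameter of $\mathcal F$ is at most $25N^{-14}\le1$, so $\chi_m(\alpha s)=N^{-36}G_{\hat m}(s)$. In particular,

$$\chi_m(0)\ge N^{-49}2^{-N}. \tag{3.7}$$

If $\alpha s$ satisfies (2.3), then $G_{\hat m}(s)\le25N^{-14}2^{1-N}\le\nu$, and (3.6) applies. Rescaling preserves descent paths and weak descent paths, so we may count pieces for $\hat m$.

Consider a weak descent path to such a point, with pieces of lengths $l_1,\dots,l_\ell$. At its vertices $\hat m\le0$, whence $Q\le Q(z^*)+\omega$. Along each piece, parametrized by $[0,1]$, the derivative of $Q$ is affine and is at most $\omega$ at both ends. Therefore

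$$Q\le Q(z^*)+2\omega\le Q(z^*)+N^{-5}$$

along the entire path. Applying Lemma 3.3 to its $z$-component gives

$$\sum_il_i\ge2^{N-1}. \tag{3.8}$$

Since $l_i\le25N$, we obtain $\ell\ge2^N/(50N)$.

Suppose now that the path is a descent path. The total decrease of $\hat m$ is at most $7N^{-6}+\omega=O(N^{-6})$. Lemma 3.5, with weight $N^{-9}$ and $R=25N$, gives $\sum_il_i^4=O(N^4)$. By (3.8) and Hölder's inequality,

$$2^{N-1}\le\ell^{3/4}\Big(\sum_il_i^4\Big)^{1/4}=O(N)\,\ell^{3/4}.$$

Hence $\ell$ is at least a constant multiple of $(2^N/N)^{4/3}$.

Finally, let $N$ be the largest integer for which the right-hand side of (3.7) is at least $\epsilon$. Then $N=O(|\log\epsilon|)$, and $2^N/N$ is at least a constant multiple of $(\epsilon|\log\epsilon|^{50})^{-1}$. □

## 4. Consequences for the evaluation complexity of COCARC-S.

The examples of section 3 vary with $\epsilon$. We first show that AS4 can also fail on a single problem, even when weak descent paths are allowed. As in Bach et al. (2025), the obstacle is a concave objective that is almost constant along a parabolic boundary.

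**Theorem 4.1.** *Consider*

$$f(\xi,y)=y-\tfrac12\xi^2,\qquad\mathcal F=\{(\xi,y)\mid y\ge\tfrac12\xi^2+\xi^4\}.$$

*Start COCARC-S at a boundary point with fixed, sufficiently small $\xi_0>0$, using exact Hessians and $\sigma_k=1$. Suppose that each step satisfies (2.3) and is reached by a weak descent path with $\ell_k$ pieces. Then, for all sufficiently small $\epsilon$, the algorithm terminates and its last iteration has $\ell_k\ge c\,\epsilon^{-1/4}$, where $c>0$ is an absolute constant.*

*Proof.* Let $H=y-\frac12\xi^2-\xi^4$ be the height above the boundary, so that $f=H+\xi^4\ge0$ on $\mathcal F$. The model is

$$m_k(s)=f(x_k+s)-f(x_k)+\tfrac13\|s\|^3,$$

and every iteration is successful. We prove by induction that $0<\xi_k\le\xi_0$ and $H(x_k)\le\xi_k^6$. Write $\xi=\xi_k$.

For $v=(\xi',y')\in\mathcal F$, the convexity of $\xi^4$ gives

$$f(x_k)-f(v)\le\xi^6+4\xi^3|\xi-\xi'|, \tag{4.1}$$

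and direct computation gives

$$\langle\nabla f(x_k),x_k-v\rangle=f(x_k)-f(v)-\tfrac12(\xi-\xi')^2. \tag{4.2}$$

Hence $\chi_f(x_k)\le9\xi^6$. By (4.1), every feasible $s$ with $m_k(s)\le0$, including each vertex of the path, satisfies

$$\|s\|=O(\xi^{3/2}),\qquad H(x_k+s)=O(\xi^{9/2}),\qquad-m_k(s)=O(\xi^{9/2}). \tag{4.3}$$

The rule (2.3) thus gives $\chi_{m_k}(s_k)=O(\xi^{15/2})$. Moving vertically to the boundary shows that $H(x_{k+1})=O(\xi^{15/2})$. Since $\xi_{k+1}=\xi(1+O(\xi^{1/2}))$ and $\xi_{k+1}^4\le f(x_0)=\xi_0^4$, the induction is complete.

Let $v$ be the boundary point with first coordinate $\xi_{k+1}-\xi^3$. Then $\|v-x_{k+1}\|\le2\xi^3$, and (4.2) at $x_{k+1}$ gives

$$\chi_f(x_{k+1})\ge\langle\nabla f(x_{k+1}),x_{k+1}-v\rangle\ge3\xi^6. \tag{4.4}$$

Therefore $\chi_{m_k}(s_k)\ge3\xi^6-2\xi^3\|s_k\|^2$, which forces $\|s_k\|\ge\xi^{3/2}$. It follows that $f$ decreases by at least $\frac13\xi^{9/2}$. An infinite run would thus have $\xi_k\to0$ and $\chi_f(x_k)\to0$, so the algorithm terminates.

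By (4.3), the displacement $(a,b)$ between any two vertices of the path satisfies $|b|\le O(\xi)|a|+O(\xi^{9/2})$. The total horizontal displacement is therefore at least $\frac12\xi^{3/2}$. On a piece with displacement $(a_i,b_i)$,

$$\phi''\le-a_i^2+O(\xi^{3/2})(a_i^2+b_i^2)\le-\tfrac12a_i^2+O(\xi^{21/2}).$$

Since $\phi'(0)\le0$, this piece decreases $m_k$ by at least $\frac14a_i^2-O(\xi^{21/2})$. Summing and using (4.3),

$$\frac{\xi^3}{16\,\ell_k}\le\tfrac14\sum_ia_i^2\le O(\xi^{9/2})+\ell_k\,O(\xi^{21/2}).$$

Thus $\ell_k$ is at least a constant multiple of $\xi^{-3/2}$. At the last iteration, (4.4) gives $3\xi^6\le\epsilon$. □

One might hope that AS4 is needed only for the proof, at least when the model is minimized exactly. The next result excludes this.

**Theorem 4.2.** *For every $\epsilon\in(0,1)$ there are a cube $\mathcal F$ of dimension $O(\epsilon^{-2})$, a starting point, and a function $f$, bounded together with its first three derivatives by an absolute constant, with the following property. COCARC-S with exact Hessians, $\sigma_k=1$, and global minimization of each model takes at least $\epsilon^{-2}$ iterations. The iterates it generates in that time lie in a set of diameter $\sqrt2$.*

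*Proof.* Let $K=\lceil\epsilon^{-2}\rceil$, $\delta=3\epsilon^2$, and $\mathcal F=[0,1]^{K+2}$, with coordinate vectors $e_0,\dots,e_K,e_*$. For $k<K$ and a step $s$ from $e_k$, write

$$a=-\langle e_k,s\rangle,\qquad b=\langle e_{k+1},s\rangle,\qquad w=\langle e_*,s\rangle .$$

These lie in $[0,1]$ when $e_k+s$ is feasible. Define $q_K=0$ and, for $k<K$,

$$q_k(s)=a+b-\left(2+\tfrac{2\sqrt2}3+\delta\right)ab-2\epsilon w(1-b)+\tfrac12w^2 .$$

Let $\Psi$ be a fixed smooth function equal to $1$ on $[0,\frac19]$ and to $0$ on $[\frac14,\infty)$, and set

$$f(x)=\sum_{k=0}^K\Psi(\|x-e_k\|^2)\,\big(q_k(x-e_k)-k\delta\big).$$

The summands have disjoint supports and $K\delta\le6$, which gives the stated bounds on $f$.

At $e_k$ with $k<K$, the direction $e_*$ shows that $\chi_f\ge2\epsilon$, and the model is $q_k(s)+\frac13\|s\|^3$. With $t=\sqrt{ab}$, we have $a+b\ge2t$ and $\|s\|^2\ge2t^2$. Hence

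$$a+b-\left(2+\tfrac{2\sqrt2}3\right)ab+\tfrac13\|s\|^3\ge t(1-t)\left(2-\tfrac{2\sqrt2}3t\right)\ge0 .$$

The remaining terms are at least $-\delta ab-2\epsilon^2(1-b)^2\ge-\delta$. The model is therefore at least $-\delta$, with equality exactly at $s=e_{k+1}-e_k$.

This global minimizer satisfies (2.3), and the iteration is successful because $f(e_k)-f(e_{k+1})=\delta$. Starting from $e_0$, the algorithm thus visits $e_1,\dots,e_K$ in turn. □

The example is also a least-squares problem. For an absolute constant $C$, the residual $r=\sqrt{2(f+C)}$ lies between $1$ and an absolute constant. The function $\frac12r^2$ generates the same iterates, and $\chi_{|r|}=\chi_f/r$. The least-squares bound in Theorem 2.2 of Cartis, Gould, and Toint (2015) therefore also fails if AS4 is omitted.

The conflict is between AS4 and the rule (2.3). Giving up that rule allows $\ell_k=1$, with no change to the acceptance test.

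**Theorem 4.3.** *Suppose that $f$ is bounded below on the closed convex set $\mathcal F$ and has an $L_H$-Lipschitz Hessian. Run COCARC-S with exact Hessians, but take as step the vector $d$ of Lemma 2.1, applied to the model at the origin with $\tau=\epsilon/2$, $\Delta=1$, and $\mathcal K$ the set of feasible steps of norm at most $2$. Then $\ell_k=1$ for all $k$, and for $\epsilon\in(0,1)$ the algorithm terminates after $O(\epsilon^{-3/2})$ evaluations.*

*Proof.* Before termination $d\ne0$, since otherwise (a) would give $\chi_f(x_k)\le\epsilon/2$. The function $\phi$ is a cubic polynomial with $\phi'''=2\sigma_k\|d\|^3$. Hence

$$-m_k(d)=-\tfrac12\big(\phi'(0)+\phi'(1)\big)+\tfrac16\sigma_k\|d\|^3\ge\tfrac16\sigma_{\min}\|d\|^3. \tag{4.5}$$

An iteration is successful whenever $\sigma_k\ge L_H/2$, so $\sigma_k\le\sigma_{\max}:=\max(\sigma_0,\gamma_2L_H/2)$. The number of consecutive unsuccessful iterations is therefore bounded by a constant.

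Consider a successful iteration with $\chi_f(x_{k+1})>\epsilon$. In cases (b) and (c), $-m_k(d)\ge\epsilon/4$. In case (a),

$$\epsilon<\chi_f(x_{k+1})\le\tfrac12\epsilon+(\tfrac12L_H+\sigma_{\max})\|d\|^2 .$$

In case (d), expanding $\phi'(t_0)=0$ about $t=1$ gives

$$\sigma_{\max}\|d\|^3\ge\tau\theta(d)\ge\tfrac14\epsilon\|d\| .$$

With (4.5), in all four cases $f$ decreases by at least a fixed multiple of $\epsilon^{3/2}$. Since $f$ is bounded below, the result follows. □

## 5. Conclusions and perspectives.

Up to logarithmic factors, and in the worst case over all dimensions, minimizing a cubic model with bounded data over a convex set to the accuracy required by COCARC-S takes $\epsilon^{-4/3}$ monotone line minimizations. For a quadratic on a compact convex set and the Frank–Wolfe gap, it takes $\epsilon^{-1}$. Simple bounds already produce the worst case. AS4 is thus a real restriction on the problem, which no choice of inner solver can guarantee, and the evaluation bound that relies on it fails when it is removed.

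Several questions remain open. For weak descent paths, we have shown only that the exponent lies between $1$ and $4/3$. In fixed dimension we have the lower exponent $1/4$ of Theorem 4.1, but no matching upper bound. We have not tried to optimize the powers of the logarithm. Finally, our short paths are defined through nonconvex problems, and we do not know whether comparable paths can be computed efficiently.
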